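\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{\textbf{Remark}}

\title{Density Thresholds for Fault Tolerant Boolean Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta^*(r,s)$-model of a Boolean formula, as defined by Roy (2006), is a
satisfying assignment that survives an endless sequence of faults: each time up
to $r$ bits are flipped, the formula can be satisfied again by flipping up to
$s$ other bits. We ask how many satisfying assignments force a formula to have
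such a model. When $r+1$ is a prime power, we prove that a
$\delta^*(r,r)$-model exists whenever less than a fraction $1/(r+1)$ of all
assignments falsify the formula, and that this constant is the best possible.
For these $r$, the existence problem changes from trivial to NP-hard at the same
constant. For the other values of $r$, we show that the threshold lies between
$1/q$ and $1/(r+1)$, where $q$ is the least prime power above $r$, so it is
asymptotic to $1/r$. We also show that the threshold is $0$ when $s<r$ and tends
to $1/2$ as $s/r$ grows.
\end{abstract}

\section{Introduction}\label{sec:intro}

A solution to a scheduling or allocation problem is more useful if it can be
mended cheaply after something goes wrong. One expects such solutions to exist
when the problem is loosely constrained. In this paper, we ask how loose the
constraints must be, if we know nothing about them except the number of
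solutions that they allow.

Ginsberg, Parkes, and Roy (1998) formalized repairable solutions of Boolean
formulas under the name of supermodels, and Hebrard, Hnich, and Walsh (2004)
carried the notion over to constraint programming. Roy (2006) considered
solutions that remain repairable after any number of faults, and studied the
complexity of deciding whether they exist. Luks and Roy (2005) bounded the sizes
of families of solutions in which each single fault has a unique repair. As far
as we know, the number of solutions needed to \emph{force} fault tolerance has
not been considered.

The setting can be described as a game. The position is a satisfying assignment,
or \emph{model}, of a formula $\phi$. In each round:
\begin{itemize}
\item[(i)] an adversary flips at most $r$ bits (the \emph{break}), and
\item[(ii)] we flip at most $s$ of the remaining bits (the \emph{repair}), and
must arrive at a model.
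\end{itemize}
A \emph{$\delta^*(r,s)$-model} is a position from which we can play forever. Let
$\rho(\phi)$ be the fraction of assignments that falsify $\phi$. The
\emph{threshold} $\theta(r,s)$ is the largest number such that every formula
with $\rho(\phi)<\theta(r,s)$, on any number of variables, has a
$\delta^*(r,s)$-model. It is not evident that the threshold is ever positive,
since the adversary has unlimited time to steer the position toward a small set
of falsifying assignments. Indeed, we shall see that $\theta(r,s)=0$ whenever
$s<r$.

Our main result concerns the critical case $s=r$. We prove that
\[
\theta(r,r)=\frac1{r+1}\qquad\text{whenever $r+1$ is a prime power}
\]
(Theorem~\ref{thm:main}). For example, a formula that is satisfied by more than
two thirds of all assignments has a $\delta^*(2,2)$-model, and two thirds cannot
be lowered. For the same values of $r$, we prove that:
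\begin{itemize}
\item[-] at least a fraction $1-(r+1)\rho(\phi)$ of all assignments are
$\delta^*(r,r)$-models, and this bound is asymptotically attained at every
density up to $1/(r+1)$;
\item[-] the fewest clauses in a $k$-CNF formula with no $\delta^*(r,r)$-model
is $(1+o(1))\,2^k/(r+1)$ as $k\to\infty$;
\item[-] for every $\varepsilon>0$, it is NP-hard to decide whether a formula
with $\rho(\phi)<1/(r+1)+\varepsilon$ has a $\delta^*(r,r)$-model.
\end{itemize}
The following results need no condition on $r+1$:
\begin{itemize}
\item[-] $1/q\le\theta(r,r)\le 1/(r+1)$, where $q$ is the least prime power
greater than $r$;
\item[-] $\theta(r,s)\to1/2$ as $s/r\to\infty$;
\item[-] if breaks may have any size, and each repair may be as large as its
break, then the fewest falsifying assignments that leave no fault tolerant model
on $n$ variables is exactly $\binom{n}{\lfloor n/2\rfloor}$.
\end{itemize}

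The closest earlier result comes from graph theory. A \emph{fort} of a graph is
a nonempty set of vertices such that no vertex outside the set has exactly one
neighbor in it. The definitions show that $\phi$ has a $\delta^*(1,1)$-model
exactly when its models contain a fort of the hypercube. The sets that meet
every fort are the zero forcing sets (Brimkov, Fast, \& Hicks, 2019), and the
smallest zero forcing set of the $n$-cube has $2^{n-1}$ vertices (AIM Work
Group, 2008). Thus the value $\theta(1,1)=1/2$ is a known theorem in a different
language. See Brimkov, Cameron, and Grubbs (2025) for recent work on forts of
the hypercube. We know of no corresponding result for $r\ge2$.

Our existence proofs follow the linear algebra method for weak saturation and
bootstrap percolation (Kalai, 1985; Balogh, Bollob\'as, Morris, \& Riordan,
2012). They are also related to the rank argument of Frankl and Pach (1984) for
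uniform set systems of small VC-dimension, which Mubayi and Zhao (2007) refined
by working modulo a prime. The new ingredients are an identity that expresses an
assignment in terms of its repairs and the distance matrices of the cube, and a
construction that matches the resulting bound.

\begin{remark}
We do not determine $\theta(r,r)$ exactly when $r+1$ is not a prime power. The
first such case is $r=5$, where we obtain $1/7\le\theta(5,5)\le1/6$.
\end{remark}

\noindent\emph{Organization of the paper:} Section~\ref{sec:def} contains the
definitions. Section~\ref{sec:lower} proves the lower bound on $\theta(r,r)$,
and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:hard}
treats the decision problem near the threshold. Section~\ref{sec:other} treats
fewer repairs than breaks (Section~\ref{sec:few}), more repairs than breaks
(Section~\ref{sec:more}) and breaks of unbounded size (Section~\ref{sec:all}).
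Open questions are collected in Section~\ref{sec:future}.

\section{Definitions and Notations}\label{sec:def}

An assignment to $n$ variables is a vector $X\in\{0,1\}^n$. Its $i$-th bit is
$X(i)$, and $|X|$ is its number of ones. For $S\subseteq[n]=\{1,\dots,n\}$, we
write $\delta_S(X)$ for the result of flipping the bits of $X$ that lie in $S$,
and we abbreviate $\delta_{\{i\}}$ to $\delta_i$. Throughout, $r\ge1$ and
$s\ge0$ are integers.

For a formula $\phi$ on $n$ variables, let $N(\phi)$ be its set of
\emph{non-models}, so that $\rho(\phi)=|N(\phi)|/2^n$. The syntactic form of
$\phi$ is unrestricted unless we say otherwise. In a formula in conjunctive
normal form (CNF), no clause mentions a variable twice, and in a $k$-CNF formula
each clause has exactly $k$ literals. The \emph{weight} of a CNF formula is
\[
w(\phi)=\sum_{C}2^{-|C|},
\]
where $C$ runs over the clauses. By the union bound, $\rho(\phi)\le w(\phi)$.

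\begin{definition}[Roy, 2006]
The $\delta^0(r,s)$-models of $\phi$ are its models. For $k\ge1$, a
$\delta^{k-1}(r,s)$-model $X$ is a \emph{$\delta^k(r,s)$-model} if, for each
$R\subseteq[n]$ with $|R|\le r$, some $S\subseteq[n]\setminus R$ with $|S|\le s$
makes $\delta_{R\cup S}(X)$ a $\delta^{k-1}(r,s)$-model. A
\emph{$\delta^*(r,s)$-model} is an assignment that is a $\delta^k(r,s)$-model
for all $k$.
\end{definition}

\begin{definition}
$\theta(r,s)=\inf\{\rho(\phi):\phi\text{ has no $\delta^*(r,s)$-model}\}$, where
the infimum is over formulas on any number of variables.
\end{definition}

A formula consisting of one literal cannot survive a break to its variable, so
$\theta(r,s)\le1/2$. The next example shows that the inequality is strict once
two bits can break together.

\begin{example}\label{ex:imp}
Let $r\ge2$ and $\phi=(y_1\to x)\wedge\dots\wedge(y_{s+1}\to x)$. Consider a
model with $x=1$. If some $y_i$ is $0$, the break $\{x,y_i\}$ has no repair. If
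every $y_i$ is $1$, the break $\{x\}$ needs $s+1$ repairs. So no model with
$x=1$ is a $\delta^1(r,s)$-model. From a model with $x=0$, the break $\{x\}$
leads only to assignments with $x=1$. Hence $\phi$ has no $\delta^2(r,s)$-model,
and $\theta(r,s)\le\rho(\phi)=1/2-2^{-s-2}$.
\end{example}

We shall work with sets of models that are closed under repair. For $r=s=1$,
these are the stable sets of Roy (2006).

\begin{definition}
A set $M\subseteq\{0,1\}^n$, possibly empty, is \emph{$(r,s)$-stable} if, for
each $X\in M$ and each $R\subseteq[n]$ with $|R|\le r$, there is
$S\subseteq[n]\setminus R$ with $|S|\le s$ and $\delta_{R\cup S}(X)\in M$. It is
\emph{strongly $r$-stable} if this holds with $|S|\le|R|$ in place of $|S|\le s$.
\end{definition}

A strongly $r$-stable set is $(r,s)$-stable for every $s\ge r$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(i)] The $\delta^*(r,s)$-models of $\phi$ form an $(r,s)$-stable set,
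which contains every $(r,s)$-stable set of models of $\phi$.
\item[(ii)] The restriction of an $(r,s)$-stable set to a subset of the
variables is $(r,s)$-stable.
\item[(iii)] The Cartesian product of two strongly $r$-stable sets, on disjoint
sets of variables, is strongly $r$-stable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sets of $\delta^k(r,s)$-models are finite and decrease with $k$. They
are therefore eventually constant, and their final value is stable. By induction
on $k$, each of them contains every stable set of models. (ii) Extend the given
assignment to a member of the stable set, repair the break there, and discard
the flips outside the subset. (iii) Repair the two parts of the break
separately.
\end{proof}

\section{Existence of $\delta^*(r,r)$-models}\label{sec:lower}

In this section, we enclose the non-models in a vector space of small dimension,
chosen so that the assignments outside the space form a stable set.

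\medskip

\noindent\textbf{Notation:} Let $\mathbb F$ be a field, and let $V$ be the
$2^n$-dimensional vector space over $\mathbb F$ whose basis is the set of
assignments. Each $\delta_S$ permutes the basis and so defines a linear operator
on $V$. These operators commute, and
$\delta_S\delta_T=\delta_{S\triangle T}$. For $k\ge0$, put
\[
A_k=\sum_{S\subseteq[n],\ |S|=k}\delta_S .
\]
Thus $A_0$ is the identity and $A_k=0$ for $k>n$. The $A_k$ are the distance
matrices of the Hamming scheme (Delsarte, 1973).

\begin{lemma}\label{lem:inv}
Let $W$ be a subspace of $V$ with $A_kW\subseteq W$ for $0\le k\le r$. Then the
assignments that do not lie in $W$ form a strongly $r$-stable set.
\end{lemma}

\begin{proof}
Let $R\subseteq[n]$ have size $t\le r$. We compute with formal power series in
$z$ over the commutative ring generated by the $\delta_i$. We have
$\prod_{i\in[n]}(1+z\delta_i)=\sum_kA_kz^k$. Define operators $B_m$ by
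\[
\sum_{m\ge0}B_mz^m=\prod_{i\notin R}(1+z\delta_i)^{-1}
=\prod_{i\notin R}\bigl(1-z\delta_i+z^2\delta_i^2-\cdots\bigr).
\]
Each $B_m$ is a linear combination of operators $\delta_S$ with
$S\cap R=\emptyset$ and $|S|\le m$. The product of the two series is
$\prod_{i\in R}(1+z\delta_i)$. Comparing the coefficients of $z^t$ gives
\begin{equation}\label{eq:id}
\delta_R=\sum_{k=0}^{t}A_kB_{t-k}.
\end{equation}
Apply both sides to $\delta_R(X)$, where $X$ is an assignment. The left side
becomes $X$. The right side becomes a linear combination of vectors
\[
A_k\,\delta_{R\cup S}(X),\qquad k\le t,\quad S\cap R=\emptyset,\quad |S|\le t.
\]
If all of these assignments $\delta_{R\cup S}(X)$ lie in $W$, then so does $X$.
Hence if $X\notin W$, one of them lies outside $W$, as required.
\end{proof}

\begin{example}
For $R=\{1\}$ and $R=\{1,2\}$, Equation~\eqref{eq:id} reads
\[
\delta_1=A_1-\sum_{i>1}\delta_i,\qquad
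\delta_1\delta_2=A_2-A_1\sum_{i>2}\delta_i+\sum_{2<i\le j}\delta_i\delta_j .
\]
\end{example}

Over the rationals, the smallest invariant subspace containing one given
assignment has dimension $n+1$. In characteristic $p$, the next lemma gives a
bound that does not depend on $n$. It rests on the identity $(1+z)^q=1+z^q$,
which holds over $\mathbb F_p$ when $q$ is a power of $p$.

\begin{lemma}\label{lem:alg}
Let $q>1$ be a power of the prime $p$, and let $\mathbb F=\mathbb F_p$. If
$0\le a,b<q$, then $A_aA_b$ is a linear combination of $A_0,\dots,A_{q-1}$.
\end{lemma}

\begin{proof}
Let $U\subseteq[n]$ have size $k$. The coefficient of $\delta_U$ in $A_aA_b$ is
the number of pairs $(S,T)$ with $|S|=a$, $|T|=b$ and $S\triangle T=U$. This
number depends on $U$ only through $k$. It suffices to show that it is divisible
by $p$ when $k\ge q$.

Suppose that such a pair exists. Then $i=|S\cap U|$ equals $(k+a-b)/2$, and the
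number of pairs is $\binom ki\binom{n-k}{a-i}$. Since $i\le a<q$ and
$k-i\le b<q$, we have $k-q<i<q$. Over $\mathbb F_p$, the polynomial
$(1+z)^k=(1+z^q)(1+z)^{k-q}$ has no term of degree strictly between $k-q$ and
$q$. So $p$ divides $\binom ki$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q>r$ be a prime power. Every formula $\phi$ has a strongly $r$-stable set
of models that contains all but at most $q\,|N(\phi)|$ assignments.
Consequently, at least a fraction $1-q\rho(\phi)$ of all assignments are
$\delta^*(r,r)$-models of $\phi$, and $\theta(r,r)\ge1/q$.
\end{theorem}

\begin{proof}
Work over $\mathbb F_p$, where $p$ is the prime dividing $q$, and let
\[
W=\operatorname{span}\{A_kY:\ 0\le k<q,\ Y\in N(\phi)\}.
\]
Let $M$ be the set of assignments outside $W$. Since $A_0$ is the identity, $W$
contains $N(\phi)$, so $M$ consists of models. By Lemma~\ref{lem:alg},
$A_kW\subseteq W$ for all $k<q$, so $M$ is strongly $r$-stable by
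Lemma~\ref{lem:inv}. Distinct assignments are linearly independent, so at most
$\dim W\le q\,|N(\phi)|$ of them lie in $W$. The remaining statements follow
from Lemma~\ref{lem:basic}(i).
\end{proof}

\section{Formulas without $\delta^*(r,r)$-models}\label{sec:upper}

We now construct formulas that have no $\delta^*(r,r)$-model, although only about
a fraction $1/(r+1)$ of all assignments falsify them. The variables encode a
binary counter. The adversary has a break after which every repair either loses
a one or advances the counter.

\medskip

Fix positive integers $L$ and $K$. The variables are divided into $L$ ordered
\emph{blocks} of $r$ variables each and $r$ \emph{reserves} of $K$ variables
each. A block is \emph{sorted} under an assignment if its value is one of the
$r+1$ strings
\[
1^t0^{r-t},\qquad 0\le t\le r .
\]
Let $\lambda=1-(r+1)2^{-r}$ be the fraction of strings of length $r$ that are
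not sorted. Consider the following conditions:
\begin{itemize}
\item[(C1)] The first sorted block, if there is one, is not $0^r$.
\item[(C2)] Each reserve contains a one.
\item[(C3)] Some block is sorted.
\end{itemize}

We write these conditions in CNF. For (C1), take each $j\le L$ and each choice
of unsorted values for the first $j-1$ blocks, and use one clause of length $rj$
to forbid this choice followed by $0^r$. These clauses have total weight
$2^{-r}(1+\lambda+\dots+\lambda^{L-1})=(1-\lambda^L)/(r+1)$. For (C2), use $r$
clauses of length $K$. For (C3), use one clause of length $rL$ for each choice
of unsorted values for all the blocks. Let $G$ consist of the clauses for (C1)
and (C2), and let $H$ consist of those for (C3). Then
\begin{equation}\label{eq:weights}
w(G)=\frac{1-\lambda^L}{r+1}+r2^{-K},\qquad w(H)=\lambda^L .
\end{equation}

\begin{example}
When $r=2$, the only unsorted string is $01$. Condition (C1) forbids the blocks
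to begin with $00$, or $01\,00$, or $01\,01\,00$, and so on. The fraction of
assignments that it excludes approaches
$\frac14+\frac1{16}+\frac1{64}+\dots=\frac13$.
\end{example}

\begin{lemma}\label{lem:counter}
For all $r,L,K\ge1$, the formula $G\wedge H$ has no $\delta^*(r,r)$-model.
\end{lemma}

\begin{proof}
Suppose that $M$ is a nonempty $(r,r)$-stable set of models. If block $j$ of an
assignment $X$ reads $b_1\dots b_r$, put $v_j(X)=\sum_{i=1}^r2^ib_i$. Among the
members of $M$ with the fewest ones, choose $X$ so that
$(v_1(X),\dots,v_L(X))$ is lexicographically greatest.

By (C3), $X$ has a first sorted block, say block $j$. By (C1), this block is
$1^t0^{r-t}$ with $t\ge1$. Let $R$ consist of its $t$ ones together with $r-t$
ones from the reserves, which exist by (C2). There is a set $S$, disjoint from
$R$ and of size at most $r$, such that $Y=\delta_{R\cup S}(X)$ lies in $M$. The
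break removes exactly $r$ ones, and $|Y|\ge|X|$ by the choice of $X$. Therefore
$|S|=r$, each flip in $S$ changes a $0$ to a $1$, and $|Y|=|X|$.

Suppose that $S$ meets a block before block $j$, and let block $i$ be the first
block that it meets. The blocks before block $i$ are unchanged, and
$v_i(Y)>v_i(X)$. This contradicts the choice of $X$.

So the first $j-1$ blocks are unchanged, and they are unsorted in $Y$. By (C1),
block $j$ of $Y$ is not $0^r$. Its first $t$ bits are zero, because they were
broken and $S$ avoids $R$. It therefore has a one in some position after $t$,
and
\[
v_j(Y)\ge2^{t+1}>2+4+\dots+2^t=v_j(X).
\]
This also contradicts the choice of $X$. By Lemma~\ref{lem:basic}(i), there is
no $\delta^*(r,r)$-model.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge1$, and let $q$ be the least prime power greater than $r$. Then
\[
\frac1q\le\theta(r,r)\le\frac1{r+1}.
\]
In particular, $\theta(r,r)=1/(r+1)$ if $r+1$ is a prime power, and
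$\theta(r,r)=(1+o(1))/r$ as $r\to\infty$ through all integers.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Since $0\le\lambda<1$,
Equation~\eqref{eq:weights} shows that $w(G\wedge H)\to1/(r+1)$ as
$L,K\to\infty$. The upper bound now follows from Lemma~\ref{lem:counter}.
Finally, the prime number theorem gives $q=(1+o(1))r$.
\end{proof}

The construction also shows that, when $q=r+1$, the count of
$\delta^*(r,r)$-models in Theorem~\ref{thm:lower} is asymptotically exact at
every density below the threshold.

\begin{corollary}
Let $r\ge1$, $0\le\alpha\le1$ and $\varepsilon>0$. There is a formula $\phi$
with $\rho(\phi)\le\alpha/(r+1)+\varepsilon$ such that at most a fraction
$1-\alpha$ of all assignments are $\delta^*(r,r)$-models of $\phi$.
\end{corollary}

\begin{proof}
Choose $L$ and $K$ with $\rho(G\wedge H)\le1/(r+1)+\varepsilon/2$. Let $Z$ be a
vector of $m$ new variables. Let $\tau\ge0$ be the least integer such that
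$|Z|\le\tau$ for at least a fraction $\alpha$ of the values of $Z$. Put
\[
\phi=\bigl(|Z|>\tau+2r\bigr)\ \vee\ \bigl((|Z|\le\tau)\wedge G\wedge H\bigr).
\]
Each value of $|Z|$ is taken by a fraction $O(m^{-1/2})$ of the assignments.
Hence $\rho(\phi)\le\alpha\,\rho(G\wedge H)+O(rm^{-1/2})$, which is within the
stated bound for large $m$.

A break and its repair change $|Z|$ by at most $2r$, and no model has
$\tau<|Z|\le\tau+2r$. So the $\delta^*(r,r)$-models of $\phi$ with $|Z|\le\tau$
form an $(r,r)$-stable set. All of them satisfy $G\wedge H$. By
Lemmas~\ref{lem:basic} and~\ref{lem:counter}, this set is empty.
\end{proof}

An unsatisfiable $k$-CNF formula needs at least $2^k$ clauses, and $2^k$ clauses
suffice. The analogous statement for fault tolerance is as follows.

\begin{corollary}
Fix $r$ such that $r+1$ is a prime power. The least number of clauses in a
$k$-CNF formula with no $\delta^*(r,r)$-model is at least $2^k/(r+1)$, and it is
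$(1+o(1))\,2^k/(r+1)$ as $k\to\infty$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since
$\rho(\phi)\le w(\phi)$. For the upper bound, let $\varepsilon>0$, and fix $L$
and $K$ with $\rho(G\wedge H)\le1/(r+1)+\varepsilon$. For any $k\ge r(L+K)$, add
unconstrained variables until there are $k$ in all, and write one clause of
length $k$ for each non-model. This formula has at most
$(1/(r+1)+\varepsilon)2^k$ clauses. By Lemmas~\ref{lem:basic}
and~\ref{lem:counter}, it has no $\delta^*(r,r)$-model.
\end{proof}

\section{Complexity of Finding $\delta^*$-models near the Threshold}\label{sec:hard}

The problem $\delta^*(r,s)$-SAT asks whether a given CNF formula has a
$\delta^*(r,s)$-model. Roy (2006) proved that $\delta^*(1,1)$-SAT is NP-hard. We
show that, when $r+1$ is a prime power, $\delta^*(r,r)$-SAT is NP-hard
immediately above the threshold. We state the result in terms of the weight,
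which bounds $\rho$ from above and is easy to compute. A similar jump from
trivial to hard is known for ordinary satisfiability with a bounded number of
occurrences per variable (Kratochv\'il, Savick\'y, \& Tuza, 1993). As in the
reduction of Ginsberg et al.\ (1998), we add new literals to every clause of the
input, so that the input matters only in certain positions.

\begin{lemma}\label{lem:gadget}
Fix $r\ge1$. Given $m\ge1$, one can construct, in time polynomial in $m$, CNF
formulas $G$ and $H$ such that $w(G)<1/(r+1)$, $w(H)\le1/m$, and $G\wedge H$ has
no $\delta^*(r,r)$-model.
\end{lemma}

\begin{proof}
If $r\ge2$, use the formulas of Section~\ref{sec:upper}, where now
$0<\lambda<1$. Take the least $L\ge1$ with $\lambda^L\le1/m$, and then the least
$K$ with $r2^{-K}<\lambda^L/(r+1)$. Both are $O(1+\log m)$, and there are at
most $(L+1)2^{rL}+r$ clauses. The claim follows from
Equation~\eqref{eq:weights} and Lemma~\ref{lem:counter}.

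If $r=1$, take
\[
G=\bigwedge_{i=1}^m(x\vee y_1\vee\dots\vee y_{i-1}\vee\neg y_i),\qquad
H=(x\vee y_1\vee\dots\vee y_m).
\]
Then $w(G)=1/2-2^{-m-1}$ and $w(H)=2^{-m-1}$. The formula $G\wedge H$ is
equivalent to $x$, so a break to $x$ cannot be repaired.
\end{proof}

\begin{theorem}
Fix $\varepsilon>0$, and fix $r$ such that $r+1$ is a prime power. Every CNF
formula of weight less than $1/(r+1)$ has a $\delta^*(r,r)$-model. On CNF
formulas of weight less than $1/(r+1)+\varepsilon$, the problem
$\delta^*(r,r)$-SAT is NP-hard.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:lower}. For the second, we
reduce from $3$-SAT. Let $T$ be a $3$-CNF formula with $\ell\ge1$ clauses.
Replace each variable $x_i$ by $a_i\oplus b_i$, where $a_i$ and $b_i$ are new
\emph{partner} variables, and write the result as a CNF formula $T'$ with at
most $8\ell$ clauses. Take $G$ and $H$ from Lemma~\ref{lem:gadget}, with
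$m=\lceil8\ell/\varepsilon\rceil$, on variables disjoint from those of $T'$. The
reduction outputs
\[
\psi=G\wedge\bigwedge_{C\in H,\ C'\in T'}(C\vee C'),
\]
which is equivalent to $G\wedge(H\vee T')$. Its weight is
$w(G)+w(H)w(T')<1/(r+1)+\varepsilon$.

Suppose that $T$ has a model $X$. Let $M_2$ be the set of assignments to the
variables of $T'$ with $a_i\oplus b_i=X(i)$ for all $i$. This set is strongly
$r$-stable: after a break, flip the partner of each broken variable, unless that
partner is itself broken. By Theorem~\ref{thm:lower}, $G$ has a nonempty
strongly $r$-stable set $M_1$ of models, on the variables of $G\wedge H$. Every
member of $M_1\times M_2$ satisfies $\psi$, and is a $\delta^*(r,r)$-model of
$\psi$ by parts (iii) and (i) of Lemma~\ref{lem:basic}.

Now suppose that $T$ is unsatisfiable. Then every model of $\psi$ satisfies
$G\wedge H$. By Lemma~\ref{lem:basic}(ii), a nonempty $(r,r)$-stable set of
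models of $\psi$ would restrict to one for $G\wedge H$, and there is none. So
$\psi$ has no $\delta^*(r,r)$-model.
\end{proof}

\section{Thresholds for Other Numbers of Repairs}\label{sec:other}

\subsection{Fewer repairs than breaks}\label{sec:few}

When $s<r$, polynomially many non-models are enough to rule out fault tolerance.

\begin{theorem}
Fix $s<r$. As $n\to\infty$, the least number of non-models of an $n$-variable
formula with no $\delta^*(r,s)$-model is $(1+o(1))\,n^s/s!$. In particular,
$\theta(r,s)=0$.
\end{theorem}

\begin{proof}
The formula that requires $|X|\ge s+1$ has $\sum_{i\le s}\binom ni$ non-models.
Suppose that it has a nonempty $(r,s)$-stable set of models. Take a member with
the fewest ones, and break $s+1$ of those ones. Every repair gives an assignment
with fewer ones, a contradiction.

On the other hand, for $n\ge r$, every break has at least
$\sum_{i\le s}\binom{n-r}i$ candidate repairs, and these give distinct
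assignments. If a formula has fewer non-models than this, its set of models is
nonempty and $(r,s)$-stable. Both sums are $(1+o(1))\,n^s/s!$.
\end{proof}

\subsection{More repairs than breaks}\label{sec:more}

Extra repairs allow us to reduce the factor $q$ in Theorem~\ref{thm:lower}.

\medskip

\noindent\textbf{Notation:} For $S\subseteq[n]$ and $y\in\{0,1\}^n$, let
$\chi_S(y)=\prod_{i\in S}(-1)^{y(i)}$. For an assignment $X$, let $\chi_X$ be
the function associated with the set of ones of $X$. Then
$\chi_{\delta_S(X)}=\chi_S\chi_X$. Over a field of characteristic other than
$2$, the matrix $(\chi_X(y))$ is invertible, since its square is $2^n$ times the
identity.

\begin{lemma}\label{lem:parity}
Let $q$ be a power of an odd prime $p$, let $j\ge0$ satisfy $r+2j<q$, and let
$c$ be an integer. Put
\[
\Omega_c=\{y\in\{0,1\}^n:\ |y|\equiv c+2i\pmod q\text{ for some }0\le i\le j\}.
\]
If $|R|\le r$, then $\chi_R$ agrees on $\Omega_c$ with an $\mathbb F_p$-linear
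combination of functions $\chi_S$ with $S\cap R=\emptyset$ and $|S|\le|R|+2j$.
\end{lemma}

\begin{proof}
Let $t=|R|$, and fix an integer $a\ge0$ with $a\equiv t-c\pmod q$. Let
$y\in\Omega_c$, say with $|y|\equiv c+2i\pmod q$. Suppose that $y$ has $v$ ones
inside $R$ and $u$ ones outside $R$. The integer $m=2i+t-v$ satisfies
$0\le m\le t+2j$ and $m\equiv u+a\pmod q$.

For $k<q$, the residue of $\binom mk$ modulo $p$ depends only on $m$ modulo $q$,
because $(1+z)^{m+q}=(1+z)^m(1+z^q)$ over $\mathbb F_p$. Hence, in
$\mathbb F_p$,
\[
\chi_R(y)=(-1)^t(1-2)^m
=(-1)^t\sum_{k=0}^{t+2j}(-2)^k\binom mk
=(-1)^t\sum_{k=0}^{t+2j}(-2)^k\binom{u+a}k .
\]
Finally,
\[
\binom{u+a}k=\sum_{l=0}^k\binom a{k-l}\binom ul,\qquad
\binom ul=\sum_{\substack{U\subseteq[n]\setminus R\\|U|=l}}\
\prod_{h\in U}\frac{1-\chi_{\{h\}}(y)}2 .
\]
Expanding the products gives a combination of the required form, whose
coefficients do not depend on $y$.
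\end{proof}

\begin{theorem}\label{thm:more}
Let $q$ be an odd prime power, and let $j\ge0$ satisfy $r+2j\le\min(s,q-1)$. For
every formula $\phi$, at most $q\,|N(\phi)|/(j+1)$ assignments fail to be
$\delta^*(r,s)$-models. In particular, $\theta(r,s)\ge(j+1)/q$.
\end{theorem}

\begin{proof}
Work over $\mathbb F_p$, where $p$ is the prime dividing $q$. For $0\le c<q$,
let $W_c$ be the span of the restrictions $\chi_Y|_{\Omega_c}$ with
$Y\in N(\phi)$. Let $M_c$ be the set of assignments $X$ with
$\chi_X|_{\Omega_c}\notin W_c$. Clearly $M_c$ consists of models.

Let $|R|\le r$. We have $\chi_X=\chi_R\,\chi_{\delta_R(X)}$. By
Lemma~\ref{lem:parity}, $\chi_X$ therefore agrees on $\Omega_c$ with a linear
combination of the functions $\chi_{\delta_{R\cup S}(X)}$, where
$S\cap R=\emptyset$ and $|S|\le s$. If $X\in M_c$, then one of these assignments
$\delta_{R\cup S}(X)$ must lie in $M_c$. So $M_c$ is $(r,s)$-stable.

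Let $D$ be the set of assignments that are not $\delta^*(r,s)$-models. By
Lemma~\ref{lem:basic}(i), $D$ is disjoint from every $M_c$. Consider the matrix
$(\chi_X(y))$ with rows $X\in D$ and columns $y\in\{0,1\}^n$. It has rank $|D|$,
so we can choose $|D|$ linearly independent columns. The columns in $\Omega_c$
form a submatrix of rank at most $\dim W_c\le|N(\phi)|$. Hence each $\Omega_c$
contains at most $|N(\phi)|$ of the chosen columns. Since $2j<q$, each column
lies in exactly $j+1$ of the $q$ sets $\Omega_c$. Thus
$(j+1)|D|\le q\,|N(\phi)|$.
\end{proof}

\begin{corollary}\label{cor:more}
As $s\to\infty$, uniformly for $1\le r\le s$,
\[
(1-o(1))\,\frac{s-r+1}{2s}\le\theta(r,s)\le\frac12 .
\]
In particular, $\theta(r,s)\to1/2$ as $s/r\to\infty$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:more}, take $j=\lfloor(s-r)/2\rfloor$, and let $q$ be the
least odd prime greater than $s$. Then $j+1\ge(s-r+1)/2$ and $q=(1+o(1))s$. The
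upper bound was noted in Section~\ref{sec:def}.
\end{proof}

\subsection{Breaks of unbounded size}\label{sec:all}

A strongly $n$-stable set tolerates breaks of every size, and never uses more
repairs than there are broken bits. For this notion, we can give the exact
answer for every $n$. The non-models in the extremal example are the ballot
sequences, which play a related role in the work of Anstee, R\'onyai, and Sali
(2002) on order shattering.

\begin{theorem}
The least number of non-models of an $n$-variable formula that has no nonempty
strongly $n$-stable set of models is $\binom n{\lfloor n/2\rfloor}$.
\end{theorem}

\begin{proof}
Suppose first that $|N(\phi)|<\binom n{\lfloor n/2\rfloor}$. Work over
$\mathbb Q$, and let $\Omega=\{y:|y|=\lfloor n/2\rfloor\}$. The linear map
$\pi:V\to\mathbb Q^\Omega$ defined by $\pi(X)=\chi_X|_\Omega$ is onto. By
symmetry, $\sum_{|S|=k}\chi_S$ has a constant value $\kappa_k$ on $\Omega$, so
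$\pi A_k=\kappa_k\pi$. It follows that
$W=\pi^{-1}(\operatorname{span}\pi(N(\phi)))$ is invariant under every $A_k$. It
contains $N(\phi)$, and it is a proper subspace of $V$ because
$|N(\phi)|<|\Omega|$. By Lemma~\ref{lem:inv}, the assignments outside $W$ form a
nonempty strongly $n$-stable set of models.

Now let $\phi$ state that some prefix of the assignment has more ones than
zeros. By the reflection principle, for $k\le n/2$ there are
$\binom nk-\binom n{k-1}$ non-models with $k$ ones, and for larger $k$ there are
none. So $|N(\phi)|=\binom n{\lfloor n/2\rfloor}$.

Suppose that $M$ is a nonempty strongly $n$-stable set of models of $\phi$.
Among its members with the fewest ones, choose $X$ to maximize $\sum_i2^iX(i)$.
Take a prefix of $X$, of length $\ell$ say, with more ones than zeros, and let
$R$ be the set of ones in this prefix. Let $Y=\delta_{R\cup S}(X)\in M$, where
$S\cap R=\emptyset$ and $|S|\le|R|$. Since $|Y|\ge|X|$, the set $S$ consists of
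exactly $|R|$ zeros of $X$, and $|Y|=|X|$. The prefix has fewer than $|R|$
zeros, so $S$ contains a position after $\ell$. That position contributes at
least $2^{\ell+1}$ to the sum, while the break removes less than $2^{\ell+1}$.
This contradicts the choice of $X$.
\end{proof}

\section{Future Work}\label{sec:future}

The main open question is the value of $\theta(r,r)$ when $r+1$ is not a prime
power. Our construction works for every $r$, whereas Lemma~\ref{lem:alg} depends
on the divisibility of binomial coefficients. We do not know whether
$\theta(5,5)$ is $1/6$, $1/7$ or a number in between. For $2\le r<s$, there is
also a gap between Theorem~\ref{thm:more} and Example~\ref{ex:imp}. In
particular, how large must $s-r$ be for $\theta(r,s)$ to stay bounded away from
zero as $r$ grows? Corollary~\ref{cor:more} shows that any fixed positive
multiple of $r$ is enough.

Our existence proofs use vector spaces of dimension $2^n$. If
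$\rho(\phi)\le1/q-\varepsilon$, then by Theorem~\ref{thm:lower} a random
assignment is a $\delta^*(r,r)$-model with probability at least $q\varepsilon$.
It would be useful to know whether the repairs can then be chosen in polynomial
time per round.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item AIM Minimum Rank -- Special Graphs Work Group (2008). Zero forcing sets
and the minimum rank of graphs. \emph{Linear Algebra and its Applications, 428},
1628--1648.
\item Anstee, R. P., R\'onyai, L., \& Sali, A. (2002). Shattering news.
\emph{Graphs and Combinatorics, 18}, 59--73.
\item Balogh, J., Bollob\'as, B., Morris, R., \& Riordan, O. (2012). Linear
algebra and bootstrap percolation. \emph{Journal of Combinatorial Theory,
Series A, 119}, 1328--1335.
\item Brimkov, B., Cameron, T. R., \& Grubbs, O. (2025). On the forts and
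related parameters of the hypercube graph. arXiv:2507.10826.
\item Brimkov, B., Fast, C. C., \& Hicks, I. V. (2019). Computational approaches
for zero forcing and related problems. \emph{European Journal of Operational
Research, 273}, 889--903.
\item Delsarte, P. (1973). An algebraic approach to the association schemes of
coding theory. \emph{Philips Research Reports Supplements, 10}.
\item Frankl, P., \& Pach, J. (1984). On disjointly representable sets.
\emph{Combinatorica, 4}, 39--45.
\item Ginsberg, M. L., Parkes, A. J., \& Roy, A. (1998). Supermodels and
robustness. In \emph{Proceedings of AAAI-98}, pp.\ 334--339.
\item Hebrard, E., Hnich, B., \& Walsh, T. (2004). Super solutions in constraint
programming. In \emph{Proceedings of CPAIOR 2004}, pp.\ 157--172.
\item Kalai, G. (1985). Hyperconnectivity of graphs. \emph{Graphs and
Combinatorics, 1}, 65--79.
\item Kratochv\'il, J., Savick\'y, P., \& Tuza, Z. (1993). One more occurrence
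of variables makes satisfiability jump from trivial to NP-complete. \emph{SIAM
Journal on Computing, 22}, 203--210.
\item Luks, E. M., \& Roy, A. (2005). Combinatorics of singly-repairable
families. \emph{Electronic Journal of Combinatorics, 12}, R59.
\item Mubayi, D., \& Zhao, Y. (2007). On the VC-dimension of uniform
hypergraphs. \emph{Journal of Algebraic Combinatorics, 25}, 101--110.
\item Roy, A. (2006). Fault tolerant Boolean satisfiability. \emph{Journal of
Artificial Intelligence Research, 25}, 503--527. arXiv:1109.6348.
\end{list}

\end{document}
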